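# Sliding Without a Shape Constraint: Initialization Alone Reaches the Feature-Learning SDE Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a residual network with residual width $N_\flat$, hidden width $N_\sharp$ and depth $L$. Zhou and Bordelon described an SDE limit of its training that keeps both local feature learning and feature diversity. Under independent Gaussian initialization, this limit requires $N_\flat/(N_\sharp L)\to\alpha>0$, which excludes conventional shapes. We prove that a change of initialization removes the requirement.

We treat SGD with a smooth activation, fixed input and output dimensions, and a fixed number of training examples. For every $\alpha$ and every shape, one data-independent initialization reproduces the outputs and equal-depth kernels of the limit on all bounded tasks, with error
$$O\big(N_\flat^{-k}+L^{-1}+(N_\sharp L)^{-1/2+\kappa}\big)$$
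for any prescribed $k$ and $\kappa>0$. Kernels between different depths converge as well. With $P$ parameters, this gives the rate $P^{-1/2+\kappa}$, against the predicted $P^{-1/4}$ for independent Gaussian weights. Per-unit learning rates improve it to $P^{-1+\kappa}$.

The constants are too large for practical use, and dependence on the dimension is unavoidable. For $\alpha>0$ and a nonlinear activation, no initialization beats $P^{-1/4}$ on the kernel when the input dimension lies between a power of $N_\flat$ and $N_\sharp L$.

## 1 Introduction

### 1.1 Motivation and earlier work

Scaling limits identify what survives when a network grows. At fixed depth, the maximal-update scaling retains feature learning at infinite width (Yang & Hu, 2021; Bordelon & Pehlevan, 2022). At large depth, two-layer residual blocks present a tradeoff. The scaling that lets each block learn nonlinearly also averages away the random variation of the residual stream through depth, which Yang et al. (2024) call feature diversity.

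Write $K=N_\sharp L$. The averaged regime, $N_\flat/K\to0$, now has a quantitative theory. Chizat (2025) and Chaintron et al. (2026a) prove convergence to an ODE limit with error $L^{-1}+\sqrt{N_\flat/K}+N_\flat^{-1/2}$, under shape and clipping conditions. Gibson & Reisinger (2026) sharpen the middle term for outputs. Chaintron et al. (2026b) show that this limit lives in the span of the input and output embeddings. A bounded residual width therefore suffices for it, which gives the rate $P^{-1/2}$ up to logarithms.

Zhou & Bordelon (2026) retain diversity by keeping $N_\flat/K\to\alpha>0$. They derive an SDE limit that is unchanged by *sliding* hidden units between width and depth. Their predicted error is
$$N_\flat^{-1/2}+L^{-1}+K^{-1/2},$$
which is at best $P^{-1/4}$. In this regime each layer writes into new residual directions, so the reduction to a fixed subspace fails.

They ask whether a training recipe can compensate for the ratio $N_\flat/K$, and they examine two candidates. Stronger residual coupling restores the initial variance but suppresses local learning. Their correlated initialization, Half Copy, keeps both, but it is matched to the SDE only at initialization. Correlations across layers have also been studied at initialization by Benning et al. (2026).

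### 1.2 Approach and main findings

We answer this question for the whole training trajectory, with a smooth activation and with the task dimensions and number of examples fixed.

- Every $\alpha$ can be reached along every sequence of shapes with $N_\flat,L\to\infty$, using the standard architecture and learning rates. The residual-width error in outputs and equal-depth kernels decays faster than any prescribed power (Theoretical Result 1).
- With per-unit learning rates, the hidden-width error does too (Theoretical Result 2).
- Kernels between different depths cannot converge this fast, and the gain in rate disappears in high input dimension (Theoretical Result 3).

The reason is that SGD only compares residual vectors at equal depths. Such vectors are combinations of the noise accumulated *so far* and the noise accumulated *over the whole network*. A path of low dimension can match the inner products of these two sums. For example, the semicircle
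$$b(\tau)=\big(\tau,\sqrt{\tau(1-\tau)}\big)$$
satisfies $|b(\tau)|^2=\langle b(\tau),b(1)\rangle=\tau$, as Brownian motion does in $L^2$. Our main lemma does the same for $d$ stochastic integrals at once, in dimension $2d$ and for any number of layers. A small $d$ suffices because the limit depends smoothly on the task. The remaining work is to prove that the resulting narrow network is stable under training.

Several ingredients have precedents. Our Hilbert-space description extends that of Chaintron et al. (2026b) to $\alpha>0$, using the split into Gaussian and response terms from Tensor Programs. Wang et al. (2025) preserve training dynamics by compressing permutation-symmetric units of fixed dimension with weighted moment matching. We use that idea for the hidden units in Result 2. Replacing Brownian motion by deterministic paths recalls cubature on Wiener space (Lyons & Victoir, 2004), although the identities matched here are different.

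## 2 Joint scaling at arbitrary shape

We use the residual MLP of Zhou & Bordelon, with forward and backward residual vectors divided by $\sqrt{N_\flat}$. Their constants $\beta_0$, $\gamma_0$ and $D_{\rm i}^{-1/2}$ are absorbed into the activation, loss, learning rates and inputs. Throughout, $\phi$ is smooth and all its derivatives of order at least one are bounded. Examples are tanh, softplus and GELU.

Unit $a$ lies in layer $\ell(a)\in\{0,\dots,L-1\}$. It has vectors $u_a,v_a\in\mathbb R^{N_\flat}$ and a mass $m_a>0$, and the masses in each layer sum to $1/L$. The **standard network** has $m_a=1/K$. The endpoint maps are $W:\mathbb R^{D_{\rm i}}\to\mathbb R^{N_\flat}$ and $O:\mathbb R^{D_{\rm o}}\to\mathbb R^{N_\flat}$.

Number the examples $i=1,\dots,n$ in order of use, counting repetitions. With $\ell=\ell(a)$, the two passes on example $i$ are
$$
\begin{aligned}
H^i_0&=W^ix^i,& z^i_a&=\langle u^i_a,H^i_\ell\rangle,& s^i_a&=\phi(z^i_a),& H^i_{\ell+1}&=H^i_\ell+\sum_{\ell(a)=\ell}m_as^i_av^i_a,\\
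G^i_L&=O^i\Delta^i,& p^i_a&=\langle v^i_a,G^i_{\ell+1}\rangle,& g^i_a&=\phi'(z^i_a)p^i_a,& G^i_\ell&=G^i_{\ell+1}+\sum_{\ell(a)=\ell}m_ag^i_au^i_a.
\end{aligned}\tag{1}
$$
The output is $f^i=(O^i)^{\mathsf T}H^i_L$, and $\Delta^i=-\nabla\mathcal L_i(f^i)$. We call the vectors $H^i_\ell$ and $G^i_\ell$ *streams*. The trained weights are
$$
\begin{aligned}
u^i_a&=u_a+\sum_{j<i}\eta_{ij}\,g^j_aH^j_\ell,& v^i_a&=v_a+\sum_{j<i}\eta_{ij}\,s^j_aG^j_{\ell+1},\\
W^i&=W+\sum_{j<i}\eta_{ij}\,G^j_0(x^j)^{\mathsf T},& O^i&=O+\sum_{j<i}\eta_{ij}\,H^j_L(\Delta^j)^{\mathsf T}.
\end{aligned}\tag{2}
$$
For minibatch SGD, $\eta_{ij}$ is the learning rate divided by the batch size if $j$ belongs to an earlier step than $i$, and zero otherwise. A test input is an example that causes no update. For standard masses, this is the SGD scaling of Zhou & Bordelon. Other masses can be absorbed into the down-projections, after which they only change the per-unit learning rates.

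Fix $n\ge2$ and $R\ge1$. A **task** consists of inputs with $|x^i|\le R$, coefficients with $|\eta_{ij}|\le R$, and losses with $R$-Lipschitz gradients and $|\nabla\mathcal L_i(0)|\le R$.

The **limit at $\alpha$** is the $L\to\infty$ limit of Zhou & Bordelon's population equations with ratio $\alpha$. Appendix A states these equations and proves that the limit exists. In what follows, $\alpha$ names the target and is unrelated to the shape of the finite network.

Let $\mathcal E$ be the largest deviation from that limit, over all tasks and all $\tau\in[0,1]$, of
$$
f^i,\qquad \langle Z_{\lfloor\tau L\rfloor},Z'_{\lfloor\tau L\rfloor}\rangle,\qquad \sum_{\ell(a)<\tau L}m_as^i_as^j_a,\qquad \sum_{\ell(a)<\tau L}m_ag^i_ag^j_a.
$$
Here $Z,Z'$ range over $H^1,G^1,\dots,H^n,G^n$. By (2), these kernels determine the size of the local feature updates. Let $\mathcal E'$ be the corresponding error for the two-depth kernels $\langle Z_{\lfloor\tau L\rfloor},Z'_{\lfloor\tau' L\rfloor}\rangle$, which record feature diversity.

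**Theoretical Result 1 (Every shape reaches every $\alpha$).** *Fix $\phi,D_{\rm i},D_{\rm o},n,R$, together with $\alpha\ge0$, $k\ge1$ and $\kappa\in(0,\frac12)$. There are $C,c>0$ such that, for every shape $(N_\flat,N_\sharp,L)$, the standard network has a deterministic initialization with*
$$
\mathcal E\le C\left(\frac1{N_\flat^{k}}+\frac1L+\frac1{K^{1/2-\kappa}}\right),\qquad
\mathcal E'\le C\left(\frac1{N_\flat^{c}}+\frac1L+\frac1{K^{c}}\right).
$$

The same initialization serves all tasks, so it is chosen before the data, losses and learning-rate schedule. One hidden unit per layer is allowed.

**Theoretical Result 2 (Per-unit learning rates).** *In the same setting, every shape admits deterministic masses and a deterministic initialization with*
$$
\mathcal E\le C\left(\frac1{N_\flat^{k}}+\frac1{N_\sharp^{k}}+\frac1L\right),\qquad
\mathcal E'\le C\left(\frac1{N_\flat^{c}}+\frac1{N_\sharp^{c}}+\frac1L\right).
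$$

In both results, the term $1/L$ disappears if the target is the population limit at depth $L$.

## 3 The cost of the limit

### 3.1 How many parameters suffice?

The parameter count is $P=N_\flat(2K+D_{\rm i}+D_{\rm o})$. Taking $k$ large and renaming $\kappa$ gives the following bounds for every $\alpha$.

| Recipe | Shape | Error $\mathcal E$ |
|---|---|---|
| Standard rates | $N_\flat\asymp N_\sharp\asymp L$ | $P^{-1/3+\kappa}$ |
| Standard rates | $N_\flat$ a small power of $K$, and $L\ge\sqrt K$ | $P^{-1/2+\kappa}$ |
| Per-unit rates | $N_\flat,N_\sharp$ small powers of $L$ | $P^{-1+\kappa}$ |

All three families have $N_\flat/K\to0$, yet they converge to the limit at the chosen $\alpha$. The first is the conventional growth path. Even there, the rate improves on the $P^{-1/4}$ predicted for the best fixed-ratio shape.

### 3.2 What can no initialization achieve?

**Theoretical Result 3 (Obstructions).** *Let $\alpha>0$ and let $\phi$ be non-affine. The following hold for all initializations and masses.*

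1. *$\mathcal E\ge c/L\ge c/P$.*
2. *$\mathcal E'\ge cN_\flat^{-3/2}$.*
3. *If $\kappa>0$, $N_\flat^\kappa\le D_{\rm i}\le K$ and $N_\flat$ is large enough, then $\mathcal E\ge c\min(N_\flat,K)^{-1/2}\ge cP^{-1/4}$.*

*The constant $c>0$ and the threshold on $N_\flat$ depend only on $\phi,\alpha,\kappa$.*

These bounds come from the kernels, and we do not claim them for outputs alone. Part 1 shows that the exponent in the last row of the table is optimal for $\mathcal E$. Part 2 shows that feature diversity has a polynomial cost in residual width, although the predictions it produces do not. Part 3 shows that Zhou & Bordelon's exponent is the best possible in high dimension.

## 4 Conclusion

For fixed task size, the shape of a residual network does not determine which member of the SDE family it can approach. Initialization can select any $\alpha$, and the residual width can be an arbitrarily small power of the depth.

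The construction is an existence result. It uses the limiting dynamics across all bounded tasks, and its constants grow rapidly with $n$ and $D_{\rm i}$. It reproduces diversity at macroscopic depth separations, but need not reproduce the sum of squared single-layer increments. We do not treat ReLU, normalization, Adam or Muon. Whether standard learning rates can achieve $P^{-1+\kappa}$ remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.
- F. Benning, I. Nourdin, G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.
- B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
- L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168, 2026a.
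- L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026b.
- L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.
- M. Christ, A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 2001.
- W. Gibson, C. Reisinger. Outputs converge faster than hidden states in trained deep ResNets. arXiv:2611.36345, 2026.
- T. Lyons, N. Victoir. Cubature on Wiener space. *Proc. R. Soc. A* 460, 2004.
- J. Potter, R. Stern. Statistical filtering of space navigation measurements. AIAA Guidance and Control Conference, 1963.
- H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin. A universal compression theory. arXiv:2510.00504, 2025.
- G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: Feature learning in infinite depth neural networks. ICLR, 2024.
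- D. Zhou, B. Bordelon. Sliding networks: A family of residual structures preserving feature learning and feature diversity. arXiv:2610.33840, 2026.

## A Population dynamics

Constants $C$ may depend on the fixed data of Result 1 and on exponents $q,r$ chosen later. They never depend on the shape, the task, or the compression parameter $d$.

### A.1 The population equations as a network

Let $\Omega$ be the probability space of countably many independent standard Gaussians, and put $\mathsf H=L^2(\Omega)$. Define
$$\mathcal H=\mathbb R^{D_{\rm i}}\oplus\mathbb R^{D_{\rm o}}\oplus\mathcal X^\uparrow\oplus\mathcal X^\downarrow,$$
where each $\mathcal X$ is a copy of $\mathsf H^L$. Elements of the first two summands are *endpoint vectors*, and $W,O$ are their inclusions. Let $\iota^\uparrow_\ell,\iota^\downarrow_\ell:\mathsf H\to\mathcal H$ include the summands of layer $\ell$. Write $\pi_\ell,\pi_{<\ell},\pi_I$ for the orthogonal projections onto the indicated layers.

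Since $\mathcal H$ is separable, there are independent isonormal Gaussian maps $\mathcal G^\uparrow,\mathcal G^\downarrow:\mathcal H\to\mathsf H$. Set
$$U_\ell=\mathcal G^\uparrow+\sqrt{\alpha L}\,(\iota^\uparrow_\ell)^*,\qquad V_\ell=\mathcal G^\downarrow+\sqrt{\alpha L}\,(\iota^\downarrow_\ell)^*.$$
Run (1)–(2) in $\mathcal H$, with hidden variables in $\mathsf H$, by making the following replacements in layer $\ell$, and likewise for $v$:
$$\langle u_a,X\rangle\to U_\ell X,\qquad \sum_a m_ab_au_a\to L^{-1}U_\ell^*b,\qquad \sum_a m_ab_a\to L^{-1}\mathbb Eb.$$

Put $\zeta^i_\ell=\mathcal G^\uparrow H^i_\ell$, $\chi^i_\ell=\mathcal G^\downarrow G^i_{\ell+1}$ and $\eta_{ii}=0$. Omitting the layer index on hidden variables, we obtain
$$
\begin{aligned}
z^i&=\zeta^i+\sum_{j<i}\big(\alpha A^{ij}_\ell+\eta_{ij}\langle H^i_\ell,H^j_\ell\rangle\big)g^j,\\
p^i&=\chi^i+\sum_{j\le i}\big(\alpha \tilde A^{ij}_\ell+\eta_{ij}\langle G^i_{\ell+1},G^j_{\ell+1}\rangle\big)s^j,
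\end{aligned}\tag{3}
$$
$$
\begin{aligned}
H^i_{\ell+1}&=H^i_\ell+\sqrt{\tfrac\alpha L}\,\iota^\downarrow_\ell s^i+\frac1L\sum_{j<i}c^{ij}_\ell G^j_{\ell+1},& c^{ij}_\ell&=\mathbb E\frac{\partial s^i}{\partial\chi^j}+\eta_{ij}\mathbb Es^is^j,\\
G^i_\ell&=G^i_{\ell+1}+\sqrt{\tfrac\alpha L}\,\iota^\uparrow_\ell g^i+\frac1L\sum_{j\le i}\tilde c^{ij}_\ell H^j_\ell,& \tilde c^{ij}_\ell&=\mathbb E\frac{\partial g^i}{\partial\zeta^j}+\eta_{ij}\mathbb Eg^ig^j.
\end{aligned}\tag{4}
$$
Call the terms containing $\sqrt{\alpha/L}$ *sources*. Unrolling (4) and the boundary equations expresses every stream as an endpoint vector plus a linear combination of sources. The response $A^{ij}_\ell$ is the coefficient of $\sqrt{\alpha/L}\,\iota^\uparrow_\ell g^j$ in $H^i_\ell$. The response $\tilde A^{ij}_\ell$ is the coefficient of $\sqrt{\alpha/L}\,\iota^\downarrow_\ell s^j$ in $G^i_{\ell+1}$.

To verify these equations, follow the order of computation. Orthogonality of the summands gives (3). Gaussian integration by parts gives
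$$(\mathcal G^\downarrow)^*s^i=\sum_j\mathbb E\Big[\frac{\partial s^i}{\partial\chi^j}\Big]G^j_{\ell+1},\qquad (\mathcal G^\uparrow)^*g^i=\sum_j\mathbb E\Big[\frac{\partial g^i}{\partial\zeta^j}\Big]H^j_\ell,\tag{5}$$
and hence (4). The derivatives hold the deterministic coefficients in (3) fixed.

Equations (3)–(4) are the finite-depth population equations in Appendix B of Zhou & Bordelon (2026), with backward variables contracted against $\Delta^i$. Inner products in $\mathcal H$ are their residual covariances.

### A.2 Smooth dependence on the task

For the construction, regard the $\Delta^i$ as free variables and write $\omega=(x^i,\eta_{ij},\Delta^i)_{i,j}$.

**Lemma 1.** *On any fixed cube of values of $\omega$, the following are bounded together with their $\omega$-derivatives of each order, uniformly in $L$ and $\ell$: the streams, their source coefficients, the coefficients $c,\tilde c$, and the hidden variables in every $L^q(\Omega)$ with $q<\infty$.*

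*Proof.* Induct over the passes $H^1,G^1,\dots,H^n,G^n$. Earlier hidden variables are smooth functions of $(\zeta,\chi)$ and of the coefficients in (3), with polynomially bounded derivatives. The asserted bounds therefore also hold for their partial derivatives in $(\zeta,\chi)$.

For a new forward pass, take as the state $H^i_\ell$ together with its array of source coefficients in the supremum norm. Let $y_\ell$ be the norm of this state. By (3), $z^i$ and $\partial z^i/\partial\chi^j$ are bounded linear functions of the state with values in every $L^q$. Thus $s^i$ and $c^{ij}_\ell$ grow at most linearly in $y_\ell$. By Hölder's inequality, they are smooth in the state and in $\omega$, with derivatives bounded on bounded sets.

Sources in different layers are orthogonal, so
$$\Big|\sum_{t<\ell}\sqrt{\alpha/L}\,\iota^\downarrow_t s^i_t\Big|^2=\frac\alpha L\sum_{t<\ell}\|s^i_t\|_2^2.$$
Together with (4), this gives $y_\ell^2\le C+\frac CL\sum_{t<\ell}y_t^2$. Grönwall's inequality bounds $y_\ell$. Each $\omega$-derivative of the state satisfies the same inequality once the lower derivatives are bounded.

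In a backward pass, $p^i,g^i,\tilde c^{ij}$ are linear in the state because $\eta_{ii}=0$. The same argument applies with depth reversed. ∎

The output $f^i$ depends only on the $\Delta^j$ with $j<i$. By induction, the values $\Delta^i=-\nabla\mathcal L_i(f^i)$ produced by tasks are therefore bounded uniformly in $L$. Fix a cube containing all the resulting $\omega$.

Parametrize this cube by a torus, using a scaled sine in each coordinate. Every quantity in Lemma 1 then has Fourier coefficients that decay faster than any power. We use two consequences.

- For any $r$ and all large $d$, truncating to a small constant multiple of $d$ terms leaves a tail of total norm at most $d^{-r}$.
- The *envelope* $\sup_\omega|X(\omega)|$ of a random function has $L^q$ norm at most the sum of the $L^q$ norms of its Fourier coefficients.

The Fourier series also define the hidden variables for all $\omega$ at once on a set of full measure. By continuity, their defining identities hold for all $\omega$ on such a set. We restrict $\Omega$ to it.

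### A.3 Continuous depth

**Lemma 2.** *As $L\to\infty$, the population outputs, two-depth kernels and hidden second moments converge with error at most $C/L$, uniformly over tasks and normalized depths.*

*Proof.* Call $c,\tilde c,\mathbb Es^is^j,\mathbb Eg^ig^j$ the *layer data*, and extend them to step functions on $[0,1]$.

Each substitution made in unrolling a stream moves to an earlier pass, so there are at most $2n$ substitutions in any chain. A substitution either moves to an endpoint, or introduces a sum of weight $1/L$ over the layers on one side of the current index. Pairing two sources introduces another such sum, with summand $\alpha\mathbb Es^is^j$ or $\alpha\mathbb Eg^ig^j$.

Every kernel and every response $A,\tilde A$ is thus a sum of boundedly many iterated sums of products of layer data. The ranges are given by order relations. A response involves at least one substitution, so its depth is never compared directly with itself. Coinciding indices contribute $O(1/L)$. Up to this error, the sums are iterated integrals of the step functions, by formulas that are independent of $L$ and Lipschitz in the depth arguments.

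Compare depths $L<L'$, assuming that the data and outputs of earlier passes differ by at most $C/L$. Let $e(\tau)$ be the difference between the layer data of the next forward pass. Its kernels and responses at depth $\tau$ involve its own data only at smaller depths. They therefore differ by at most $C/L+C\int_0^\tau e$.

The layer data are Gaussian expectations of smooth functions with polynomially bounded derivatives. On bounded sets they are Lipschitz in the coefficients of (3). They are also Lipschitz in the covariance, singular or not, because along a segment of covariance matrices
$$\frac{d}{dt}\mathbb E_{\Sigma_t}F=\tfrac12\sum_{ij}\dot\Sigma_{ij}\,\mathbb E_{\Sigma_t}\partial_{ij}F.$$
Hence $e(\tau)\le C/L+C\int_0^\tau e$, and $e\le C/L$. The same bound follows for $f^i$ and $\Delta^i$. Backward passes are treated in reverse. All the stated quantities are therefore Cauchy at rate $C/L$. ∎

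This defines the limit at $\alpha$.

### A.4 Partial sums and full sums

**Lemma 3.** *There are boundedly many maps $F_\nu(\omega)\in\mathcal X^\uparrow\oplus\mathcal X^\downarrow$, with derivatives of each order bounded uniformly in $L$, such that every stream has the form*
$$Z_\ell=\text{endpoint vector}+\pi_{<\ell}F+F'.\tag{6}$$
*Here $F,F'$ are combinations of the $F_\nu(\omega)$ with bounded coefficients that may depend on $\ell$, and $|\pi_tF|\le CL^{-1/2}$ for every $t$. Moreover,*
$$(\iota^\uparrow_\ell)^*F=0\ \text{ for the stream }H^i_\ell,\qquad (\iota^\downarrow_\ell)^*F=0\ \text{ for the stream }G^i_{\ell+1}.\tag{7}$$

*Proof.* Stack the $2n$ streams at depth $\ell$ into $\mathbf Z_\ell$. Equation (4) becomes
$$(1-\mathsf c_\ell/L)\mathbf Z_{\ell+1}=(1-\tilde{\mathsf c}_\ell/L)\mathbf Z_\ell+\mathbf S_\ell,$$
where $\mathbf S_\ell$ lists the signed sources. The matrix $\mathsf c_\ell$ has entries only in $H$-rows and $G$-columns, and $\tilde{\mathsf c}_\ell$ only in $G$-rows and $H$-columns. Both square to zero.

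Set $\Gamma_0=1$ and $\Gamma_{\ell+1}=(1+\mathsf c_\ell/L)(1-\tilde{\mathsf c}_\ell/L)\Gamma_\ell$. These matrices and their inverses are bounded, with all derivatives. Variation of constants gives
$$\mathbf Z_\ell=\Gamma_\ell(\mathbf Z_0+\pi_{<\ell}\mathbf F),\qquad \mathbf F=\sum_t\Gamma_{t+1}^{-1}(1+\mathsf c_t/L)\mathbf S_t.$$
Take as the $F_\nu$ the entries of $\mathbf F$ and the non-endpoint parts of $\mathbf Z_0$. Finally,
$$\Gamma_\ell\pi_\ell\mathbf F=(1+\tilde{\mathsf c}_\ell/L)\mathbf S_\ell,\qquad \Gamma_{\ell+1}\pi_\ell\mathbf F=(1+\mathsf c_\ell/L)\mathbf S_\ell.$$
The $H$-rows of the first vector lie in $\mathcal X^\downarrow$, and the $G$-rows of the second lie in $\mathcal X^\uparrow$. This proves (7). ∎

## B Reusing residual directions

### B.1 A bridge of low dimension

The next lemma is the main step. Its proof uses a rank-one square-root update in the style of Potter & Stern (1963), and the determinant argument known as the elliptical potential bound (see Abbasi-Yadkori et al., 2011).

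**Lemma 4.** *Let $\mathcal X=\bigoplus_\ell\mathcal X_\ell$ be a finite ordered sum of Hilbert spaces. Let $\Phi:\mathbb R^d\to\mathcal X$ be an isometry with range $\mathcal S$, let $Q=\Phi\Phi^*$, and let $\rho\in(0,1)$. There are a linear map $B:\mathcal X\to\mathbb R^d$, contractions $J_\ell:\mathbb R^d\to\mathcal S^\perp$, and operators $T_\ell$ with*
$$\|B\|_{\rm HS}^2\le12d\log(1+\rho^{-2}),\qquad\|T_\ell\|\le1+d+\|B\|^2_{\rm HS},$$
*such that every $F=\Phi w$ satisfies*
$$|BF|\le2\rho|w|,\quad |J_\ell B\pi_{<\ell}F-(1-Q)\pi_{<\ell}F|\le\rho|w|,\quad |(J_\ell^*-B)\pi_{<\ell}F|\le2\rho|w|,\tag{8}$$
$$\pi_\ell(Q+B^*B)\pi_{<\ell}F=T_\ell\pi_\ell F-\rho\,\pi_\ell B^*w.\tag{9}$$

*Proof.* Choose orthonormal bases of the spaces $\pi_\ell\mathcal S$ and list them in layer order as $b_1,b_2,\dots$. Put
$$\gamma_t=\Phi^*b_t,\qquad\Lambda_t=\sum_{t'\le t}\gamma_{t'}\gamma_{t'}^{\mathsf T},\qquad \Xi_t=\Lambda_t-\Lambda_t^2+\rho^2.$$
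The matrices $\Lambda_t$ increase from $0$ to the identity. We construct
$$M_0=\rho\,\mathrm{Id},\qquad M_t=M_{t-1}+e_t\gamma_t^{\mathsf T},\qquad M_t^{\mathsf T}M_t=\Xi_t.$$

*One step.* Write $\gamma=\gamma_t$ and $M=M_{t-1}$. Expansion gives
$$\Xi_t-\Xi_{t-1}=\gamma\nu^{\mathsf T}+\nu\gamma^{\mathsf T},\qquad\nu=\tfrac12\big(1-2\Lambda_{t-1}-|\gamma|^2\big)\gamma.$$
Set $x=M^{-\mathsf T}\gamma$ and $y=M^{-\mathsf T}\nu$. The matrix that maps $\gamma$ to $\nu$ commutes with $\Xi_{t-1}$ and has norm at most one. Hence $|y|\le|x|$.

The matrix $1+xy^{\mathsf T}+yx^{\mathsf T}=M^{-\mathsf T}\Xi_tM^{-1}$ is positive definite, so $1+x\cdot y>|x||y|$. The equation $|y-\lambda x|^2=2\lambda$ therefore has a root with
$$0\le\lambda_t\le\frac{|y|^2}{1+x\cdot y}\le\min(1,2|x|^2).$$
Take $e_t=y-\lambda_tx$. Then $M^{\mathsf T}e_t=\nu-\lambda_t\gamma$ and $|e_t|^2=2\lambda_t$, which gives $M_t^{\mathsf T}M_t=\Xi_t$.

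*Total size.* We have $\Xi^{-1}\preceq(\Lambda+\rho^2)^{-1}+(1-\Lambda+\rho^2)^{-1}$. Thus $|x|^2\le h_t+h_t'$, where $h_t,h_t'$ are the quadratic forms of these two inverses at index $t-1$, evaluated at $\gamma_t$. They satisfy
$$1+h_t=\frac{\det(\Lambda_t+\rho^2)}{\det(\Lambda_{t-1}+\rho^2)},\qquad1-h_t'=\frac{\det(1-\Lambda_t+\rho^2)}{\det(1-\Lambda_{t-1}+\rho^2)}.$$
Use $\min(1,h)\le2\log(1+h)$ and $h'\le-\log(1-h')$. The sums telescope, giving $\sum_t|e_t|^2\le12d\log(1+\rho^{-2})$. Define $Bb_t=e_t$, and let $B$ vanish on the orthogonal complement of the $b_t$.

*Proof of (8).* If $t$ is the last index before layer $\ell$, then $B\pi_{<\ell}F=(M_t-\rho)w$. At the final index $M_t^{\mathsf T}M_t=\rho^2$, which proves the first inequality.

Let $\Psi=(1-Q)\pi_{<\ell}\Phi$, so that $\Psi^*\Psi=\Lambda_t-\Lambda_t^2$. Then $J_\ell=\Psi M_t^{-1}$ is a contraction, and
$$J_\ell B\pi_{<\ell}F=\Psi w-\rho J_\ell w,\qquad J_\ell^*\pi_{<\ell}F=M_tw-\rho^2M_t^{-\mathsf T}w.$$
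Since $\|M_t^{-1}\|\le1/\rho$, the other two inequalities follow.

*Proof of (9).* Let $F_{<t}$ be the projection of $F$ onto $b_1,\dots,b_{t-1}$. Then
$$\langle b_t,(Q+B^*B)F_{<t}\rangle=\gamma_t^{\mathsf T}\Lambda_{t-1}w+e_t^{\mathsf T}(M_{t-1}-\rho)w=\Big(\frac{1-|\gamma_t|^2}2-\lambda_t\Big)\langle b_t,F\rangle-\rho\,e_t\cdot w.$$
The bracket has absolute value at most one. For $b_t$ in layer $\ell$, subtract the contributions of the earlier basis vectors in that layer. This subtracts a strictly triangular part of $Q+B^*B$, applied to $\pi_\ell F$. The norm of that part is at most $\|Q+B^*B\|_{\rm HS}\le d+\|B\|_{\rm HS}^2$. ∎

The term $T_\ell\pi_\ell F$ resembles a Stratonovich correction and is not small in general. Condition (7) removes it in the two places where the network would read it.

### B.2 A narrow population network

**Lemma 5.** *Fix $r\ge3$, let $d$ be large, and put $\rho=d^{-r}$. There are $N_0\le d^6$, a linear map $\mathcal C:\mathcal H\to\mathbb R^{N_0}$ with $\|\mathcal C\|\le2d$, and random vectors $u_\ell,v_\ell:\Omega\to\mathbb R^{N_0}$, all independent of $\omega$, with the following properties.*

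(a) *For streams $Z,Z'$, the quantity $|\langle\mathcal CZ,\mathcal CZ'\rangle-\langle Z,Z'\rangle|$ is at most $Cd\rho$ at equal depths and at most $Cd^{-4}$ at any depths. Inner products with endpoint vectors are preserved exactly.*

(b) *The reading errors $\langle u_\ell,\mathcal CH^i_\ell\rangle-U_\ell H^i_\ell$ and $\langle v_\ell,\mathcal CG^i_{\ell+1}\rangle-V_\ell G^i_{\ell+1}$ have root mean square at most $Cd^4\rho$, averaged over $\ell$ and $\Omega$.*

(c) *$|\mathbb E[s^iv_\ell]-\mathcal CV_\ell^*s^i|+|\mathbb E[g^iu_\ell]-\mathcal CU_\ell^*g^i|\le Cd\rho$.*

(d) *For an interval $I$ of layers, let $\Sigma^u_I=L^{-1}\sum_{\ell\in I}\mathbb Eu_\ell u_\ell^{\mathsf T}$, and define $\Sigma^v_I$ likewise. These matrices have trace at most $Cd^6$, and their quadratic forms at compressed streams $\mathcal CZ$ are at most $C$. Moreover,*
$$\big\|(\Sigma^u_{I'})^{1/2}(\Sigma^v_I)^{1/2}\big\|\le C\big((|I|+|I'|)/L\big)^{1/4}.\tag{10}$$

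*Proof.* By Fourier truncation, there are subspaces $\mathcal S^\sigma\subset\mathcal X^\sigma$, for $\sigma\in\{\uparrow,\downarrow\}$, of dimension at most $d$, such that every $F_\nu(\omega)$ is within $\rho$ of $\mathcal S^\uparrow\oplus\mathcal S^\downarrow$. A bar will denote projection onto this sum.

Cut the layers into consecutive *windows* of $\max(1,\lfloor d^{-4}L\rfloor)$ layers, the last possibly shorter. There are at most $2d^4+1$ windows. Apply Lemma 4 to $\pi_I\mathcal S^\sigma$ for each window $I$ and each $\sigma$, omitting zero spaces.

Let $Q$ project onto the sum of these spaces and the endpoint vectors. Let $B$ be the direct sum of the bridge maps, and set $\mathcal C=(Q,B)$. For large $d$,
$$N_0\le d^6,\qquad\|B\|\le d,\qquad\|\mathcal C\|_{\rm HS}^2\le Cd^6,\qquad\|T_\ell\|\le3d^2.$$

Define a contraction $J_\ell:\mathbb R^{N_0}\to\mathcal H$ as follows. It is the identity on the range of $Q$. If layers $\ell-1$ and $\ell$ share a window, it acts on that window's bridge coordinates as in Lemma 4. It vanishes on all other bridge coordinates. The random vectors are defined by
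$$
\begin{aligned}
\langle u_\ell,X\rangle&=\mathcal G^\uparrow J_\ell X+\sqrt{\alpha L}\,(\iota^\uparrow_\ell)^*\mathcal C^*X,\\
\langle v_\ell,X\rangle&=\mathcal G^\downarrow J_{\ell+1}X+\sqrt{\alpha L}\,(\iota^\downarrow_\ell)^*\mathcal C^*X.
\end{aligned}\tag{11}
$$

*Parts (a) and (c).* Replace $F,F'$ in (6) by $\bar F,\bar F'$, and apply (8) in each window. The errors in different windows are orthogonal. Thus a stream $Z$ at depth $\ell$ satisfies
$$|J_\ell\mathcal CZ-Z|+|J_\ell^*Z-\mathcal CZ|\le Cd\rho.\tag{12}$$
This proves the equal-depth claim in (a). Together with (5), it also proves (c).

At most one window is split by $\pi_{<\ell}$, and the restriction of $F$ to it has norm at most $Cd^{-2}$. Hence $|(1-Q)Z|\le Cd^{-2}$. By (12), also $|BZ|\le Cd^{-2}$. The claim for arbitrary depths follows from
$$\langle\mathcal CZ,\mathcal CZ'\rangle-\langle Z,Z'\rangle=\langle BZ,BZ'\rangle-\langle(1-Q)Z,(1-Q)Z'\rangle.$$

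*Part (b).* The Gaussian term is controlled by (12). For the other term, we must bound $\sum_\ell|(\iota^\uparrow_\ell)^*(\mathcal C^*\mathcal C-1)H^i_\ell|^2$. Split (6) into three pieces, working in $\mathcal X^\uparrow$.

- Each vector $(\mathcal C^*\mathcal C-1)F_\nu$ has norm at most $Cd^2\rho$. Since $F'$ is a bounded combination of these finitely many $F_\nu$, it contributes at most $Cd^4\rho^2$.
- The piece $\pi_{<\ell}(F-\bar F)$ contributes at most $Cd^2\rho^2\sum_\ell\|\pi_\ell\mathcal C^*\|^2\le Cd^8\rho^2$.
- For $\pi_{<\ell}\bar F$, use (9). By (7), $\pi_\ell\bar F=\pi_\ell(\bar F-F)$. Summing over layers as in the first case gives at most $Cd^4\rho^2$.

For $G^i_{\ell+1}$, condition (7) lets us replace $\pi_{<\ell+1}F$ by $\pi_{<\ell}F$ in $\mathcal X^\downarrow$. The same estimates then apply.

*Part (d).* The trace bound follows from (11) and the bound on $\|\mathcal C\|_{\rm HS}$. The quadratic form at $X=\mathcal CZ$ is at most $2|X|^2+2\alpha|\mathcal C^*X|^2$, and $|\mathcal C^*\mathcal CZ|\le|Z|+d|BZ|\le C$.

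For (10), put $t=(|I|+|I'|)/L$. The left side is the norm of the map $X\mapsto L^{-1/2}(\langle u_\ell,X\rangle)_{\ell\in I'}$ composed with the adjoint of its analogue for $v$ and $I$. Expand both maps by (11).

The product of the Gaussian terms has norm at most $t$. The product of the other two terms vanishes, because $\mathcal C$ maps $\mathcal X^\uparrow$ and $\mathcal X^\downarrow$ to orthogonal spaces. For a mixed term, recall that each $J_\ell$ reads the bridges of at most one window. For a unit vector $Y$, this gives
$$\frac1L\sum_{\ell\in I'}|J_\ell\mathcal CY|^2\le t+d^2\min(t,d^{-4})\le t+\sqrt t.$$
The other mixed term is the adjoint of an operator of the same kind. ∎

The constant in (10) is independent of $d$, even though the weights are large. This is what makes the network stable.

## C Finite hidden populations

We now choose points $\xi_a\in\Omega$, masses and initial vectors. From here on, a bar denotes a *reference value*: $\bar z^i_a=z^i_{\ell(a)}(\xi_a)$, similarly for $s,p,g$, and $\bar Z=\mathcal CZ$. Write $\|b\|_q^q=\sum_am_a|b_a|^q$, and fix $q>4$.

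We require the following conditions for all $\omega$.

**(C1)** For every interval $I$, $\sum_{\ell(a)\in I}m_au_au_a^{\mathsf T}\preceq\Sigma^u_I+d^{-10}\,\mathrm{Id}$, and likewise for $v$. Also, $\|\bar z^i\|_q+\|\bar p^i\|_q\le C$.

**(C2)** The reading errors $\langle u_a,\bar H^i_\ell\rangle-(U_\ell H^i_\ell)(\xi_a)$ and $\langle v_a,\bar G^i_{\ell+1}\rangle-(V_\ell G^i_{\ell+1})(\xi_a)$ have $\|\cdot\|_2$ norm at most $\epsilon$.

**(C3)** Let $X$ be any of $s^iv$, $g^iu$, $s^is^j$, $g^ig^j$, $s^is^j\bar G^j_{\ell+1}$, $g^ig^j\bar H^j_\ell$. Form $X_a$ from the reference values and $u_a,v_a$. Then
$$\max_\ell\Big|\sum_{\ell(a)<\ell}m_aX_a-\frac1L\sum_{t<\ell}\mathbb EX_t\Big|\le\epsilon.$$

**Lemma 6.** *For large $d$, conditions (C1)–(C3) can be met in either of two ways:*

(i) *with standard masses, any $N_\sharp$, and $\epsilon=Cd^{20}(\rho^{1/2}+K^{-1/2+1/q})$;*

(ii) *with general masses, any $N_\sharp\ge d^{13}$, and $\epsilon=Cd^{20}\rho^{1/2}$.*

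*Proof.* The reading errors of Lemma 5(b) have norm at most $Cd^4\rho$. Each of their $\omega$-derivatives has norm at most $Cd^4$, by Lemma 1, the trace bound and $\|\mathcal C\|\le2d$. Take the geometric mean of the two resulting bounds on each Fourier coefficient. This shows that the envelopes of the reading errors have root mean square at most $Cd^4\rho^{1/2}$.

(i) Draw the $\xi_a$ independently. Set $(u_a,v_a)=(u_\ell,v_\ell)(\xi_a)$, unless the squared norm of this pair exceeds $Kd^{-27}$. In that case set both vectors to zero. The probability of discarding a pair, averaged over layers, is at most $\varpi=Cd^{33}/K$.

Discarding decreases the mean second-moment matrices. By Doob's inequality, the largest fluctuation of their partial sums has mean squared Hilbert–Schmidt norm at most $CK^{-1}\cdot Kd^{-27}\cdot d^6=Cd^{-21}$. The matrix bounds in (C1) therefore fail with probability at most $C/d$. The moments in (C1) are dominated by those of envelopes, whose means are bounded.

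The variables $U_\ell H^i_\ell$ and $V_\ell G^i_{\ell+1}$ have envelopes bounded in $L^q$. By Hölder's inequality, discarding adds at most $C\varpi^{1/2-1/q}$ to the root-mean-square reading error. It changes the means in (C3) by at most $Cd^3\varpi^{1/2-1/q}$.

For the fluctuations in (C3), let $1/q'=1/2+1/q$. Independent centered Hilbert-valued variables satisfy the martingale inequality
$$\mathbb E\max_t\Big|\sum_{a\le t}Y_a\Big|^{q'}\le C\sum_a\mathbb E|Y_a|^{q'}.$$
The Fourier coefficients of $X$ have layer-averaged $L^{q'}$ norms that sum to at most $Cd^3$. Applying the inequality to each coefficient bounds the expected fluctuation, uniformly in $\omega$, by $Cd^3K^{-1/2+1/q}$.

By Markov's inequality with a large enough constant, all the conditions hold together with positive probability.

(ii) We use Tchakaloff's theorem in its general form (Bayer & Teichmann, 2006): the means of $S$ integrable functions on a probability space are reproduced by a probability measure on at most $S+1$ points.

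In each layer, truncate the Fourier series of $s^i,g^i$ to at most $d$ terms, so that the envelopes of the remainders have $L^2$ norm at most $\rho$. Match the means of the following functions:

- all pairwise products among the retained coefficients and the entries of $u_\ell,v_\ell$;
- the squared envelopes of the remainders and of the reading errors;
- the $q$th powers of the envelopes of $z^i,p^i$.

There are fewer than $d^{13}$ such functions. Use the resulting points, with masses equal to their weights divided by $L$, and set $(u_a,v_a)=(u_\ell,v_\ell)(\xi_a)$. Split points into copies to obtain exactly $N_\sharp$ units.

Conditions (C1) and (C2) follow directly. In (C3), only terms containing a remainder are unmatched, and Cauchy–Schwarz bounds them by $Cd^3\rho$. ∎

## D Stability and finite-size errors

Initialize the network with the units of Lemma 6 and the endpoint maps $\mathcal CW,\mathcal CO$. If $N_\flat>N_0$, pad with zero coordinates, which stay zero under (1)–(2).

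Fix a task, and take the reference values at the $\omega$ that it produces in the depth-$L$ population network. In this appendix, unbarred variables belong to the finite network.

**Lemma 7.** *Let $\vartheta=(1-2/q)^n$. There is a constant $C$ such that the following holds whenever $\epsilon_*:=Cd^{12n}\epsilon^\vartheta\le d^{-4}$. All streams and outputs are within $\epsilon_*$ of their reference values, and all hidden variables are within $\epsilon_*$ in $\|\cdot\|_2$.*

*Proof.* Induct over the passes. Let $e\in[\epsilon,d^{-4}]$ bound the errors of all earlier passes.

*Step 1: interactions between intervals.* Let $\mathsf U_IX=(\langle u^i_a,X\rangle)_{\ell(a)\in I}$ be the trained reading map, and define $\mathsf V_I$ likewise. Adjoints refer to the mass-weighted inner product. Define a measure on layers by
$$\mu(I)=\frac{|I|}L+\sum_{\ell(a)\in I}m_a\Big(d^{-6}(|u_a|^2+|v_a|^2)+\sum_{j<i}\big((s^j_a)^2+(g^j_a)^2\big)\Big).$$
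Its total mass is at most $C$. We claim that
$$\|\mathsf U_{I'}\mathsf V_I^*\|\le C\mu(I\cup I')^{1/4}.\tag{13}$$

Abbreviate $\mu=\mu(I\cup I')$ and first consider the initial weights. If $\mu\le d^{-8}$, the Hilbert–Schmidt bound gives $d^6\mu\le\mu^{1/4}$. Otherwise, use the fact that $\|A^{1/2}A'^{1/2}\|$ is increasing in each positive semidefinite argument. Then (C1) and (10) give the bound $C\mu^{1/4}+Cd^3d^{-5}\le C\mu^{1/4}$.

Next consider the learned terms in (2). The initial reading maps send any earlier stream to a vector of norm at most $C+Cd^3e\le C$, by Lemma 5(d) and (C1). A product of an initial map and a learned map therefore has norm at most $C\mu^{1/2}$. A product of two learned maps has norm at most $C\mu$. This proves (13).

*Step 2: the causal operator.* Define
$$(\mathcal Tb)_a=\sum_{\ell(a')<\ell(a)}m_{a'}\langle u^i_a,v^i_{a'}\rangle b_{a'},$$
and let $\mathcal T_I$ be its restriction to $I$. We use the bisection argument of Christ & Kiselev (2001).

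Split $I$ into a median layer and intervals $I_-,I_+$ of measure at most $\mu(I)/2$. Then $\mathcal T_I$ is $\mathcal T_{I_-}\oplus\mathcal T_{I_+}$ plus two rectangular blocks covered by (13). Iteration yields
$$\|\mathcal T_I\|\le C\mu(I)^{1/4}.$$

Suppose now that $y=\mathcal Tb+o$ and $|b_a|\le\|\phi'\|_\infty|y_a|+|o'_a|$. Partition the layers into boundedly many intervals, each of which is a single layer or has $\|\phi'\|_\infty\|\mathcal T_I\|\le\frac12$. On a single layer, $\mathcal T_I=0$. Solving on these intervals in order gives
$$\|y\|_2+\|b\|_2\le C(\|o\|_2+\|o'\|_2).\tag{14}$$
The same holds for $\mathcal T^*$, with the order reversed.

*Step 3: a forward pass.* Insert the reference values into (1), using the actual trained weights. Lemma 5(a,c), conditions (C2)–(C3) and the induction hypothesis show that all defects are at most $Ce$. This applies to the initial state, to the reading equation in $\|\cdot\|_2$, and to every partial sum of the residual recursion.

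Write $\delta$ for the difference between actual and reference values. Then
$$\delta H_\ell=\sum_{\ell(a)<\ell}m_av^i_a\,\delta s_a+O(e),\qquad\delta z=\mathcal T\delta s+o,\qquad\|o\|_2\le Cd^3e,$$
where we used $\sum_am_a|u^i_a|^2\le Cd^6$. By (14), $\|\delta z\|_2+\|\delta s\|_2\le Cd^3e$. The errors in $H^i_\ell$, $f^i$ and $\Delta^i$ are therefore at most $Cd^6e$.

*Step 4: a backward pass.* Let $e$ now include the forward errors. In the same way, $\delta p=\mathcal T^*\delta g+o$ with $\|o\|_2\le Cd^3e$. Also,
$$\delta g=\phi'(z)\,\delta p+o',\qquad o'=\big(\phi'(z)-\phi'(\bar z)\big)\bar p.$$
Since $\phi'$ is bounded and Lipschitz, Hölder's inequality and (C1) give $\|o'\|_2\le Ce^{1-2/q}$. By (14), all errors in this pass are at most $Cd^6e^{1-2/q}$.

After $n$ pairs of passes, the error is at most $Cd^{12n}\epsilon^\vartheta$. The assumption on $\epsilon_*$ keeps $e\le d^{-4}$ throughout. ∎

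**Proof of Results 1 and 2.** Lemma 7, Lemma 5(a) and (C3) compare the finite network with the depth-$L$ population. Adding Lemma 2 gives
$$\mathcal E\le C(\epsilon_*+1/L),\qquad\mathcal E'\le C(d^{-4}+1/L).\tag{15}$$

Put $b=12n+24$. Choose $q$ so large that $\vartheta\ge\frac12$ and $\vartheta(\frac12-\frac1q)\ge\frac12-\frac\kappa2$. Choose $r$ with $r/4\ge b+\max(13k,b/\kappa)$.

For Result 1, take $d=\lfloor\min(N_\flat^{1/6},K^{\kappa/(2b)})\rfloor$. Lemma 6(i) gives
$$d^4\epsilon_*\le Cd^b\big(d^{-r/4}+K^{-1/2+\kappa/2}\big)\le C\big(N_\flat^{-k}+K^{-1/2+\kappa}\big).$$

For Result 2, take $d=\lfloor\min(N_\flat,N_\sharp)^{1/13}\rfloor$. Lemma 6(ii) gives
$$d^4\epsilon_*\le Cd^{b-r/4}\le C\big(N_\flat^{-k}+N_\sharp^{-k}\big).$$

Once $d$ exceeds a fixed threshold, both right sides are below one. Lemma 7 then applies, and (15) gives the stated bounds.

Below that threshold, the claimed bounds are at least a fixed multiple of $C$. In this case initialize all weights to zero. They remain zero, so the errors are bounded, and enlarging $C$ completes the proof. ∎

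## E Lower bounds

We prove Result 3 using tasks with all $\eta_{ij}=0$. Induction over layers in (3)–(4) gives $A^{ij}_\ell=c^{ij}_\ell=0$. The limiting forward increments over disjoint intervals are therefore orthogonal. On any finite set of inputs, the equal-depth kernel satisfies
$$\mathsf K(\tau)=\mathsf K(0)+\alpha\int_0^\tau\mathbb E_{z\sim\mathcal N(0,\mathsf K(t))}\big[\phi(z)\phi(z)^{\mathsf T}\big]\,dt,\qquad\mathsf K(0)_{ij}=x^i\cdot x^j.\tag{16}$$
For a unit input, the variance $\sigma^2(\tau)$ has derivative bounded below by a positive constant on $[0,1]$.

*Part 1.* The finite-network variance is constant on $[0,1/L)$, while $\sigma^2$ increases there by at least $c/L$.

For the other two parts, suppose that a $2m\times2m$ matrix $A\succeq\theta\,\mathrm{Id}$ is approximated by a matrix of rank at most $m$. The approximant has a null space of dimension at least $m$, so the squared Frobenius error is at least $m\theta^2$. Some entry therefore has error at least
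$$\theta/(2\sqrt m).\tag{17}$$

*Part 2.* Consider the increments of one forward stream over $2N_\flat$ equal depth intervals. Their limiting Gram matrix is at least $(c/N_\flat)\,\mathrm{Id}$. Their actual Gram matrix has rank at most $N_\flat$, and its entries differ from the limit by at most $4\mathcal E'$. Apply (17).

*Part 3.* At initialization, every final residual vector lies in the span of the columns of $W$ and the $v_a$. This span has dimension at most $m=\min(N_\flat,2K)$.

For large $N_\flat$, Hoeffding's inequality and a union bound give $2m$ inputs in $\{\pm D_{\rm i}^{-1/2}\}^{D_{\rm i}}$ with $|x^i\cdot x^j|\le D_{\rm i}^{-1/3}$ for $i\ne j$.

Let $h_l(\tau)$ be the $l$th normalized Hermite coefficient of $\phi(\sigma(\tau)\,\cdot)$. A non-affine function with bounded derivative is not a polynomial, so $h_l(0)\ne0$ for some $l>6/\kappa$. We have $\mathsf K(\tau)\succeq\mathsf K(0)$. The Hermite expansion of (16) and the Schur product theorem then give
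$$\mathsf K(1)\succeq\theta\,\mathsf K(0)^{\odot l},\qquad\theta=\alpha\int_0^1h_l(\tau)^2\sigma(\tau)^{-2l}\,d\tau>0,$$
where $\odot l$ denotes the entrywise power.

The off-diagonal entries of $\mathsf K(0)^{\odot l}$ have absolute value at most $N_\flat^{-2}$. By Gershgorin's theorem, $\mathsf K(1)\succeq(\theta/2)\,\mathrm{Id}$ for large $N_\flat$. By (17), some pair of inputs has kernel error at least $\theta/(4\sqrt m)$. Since $\min(N_\flat,K)\le\sqrt P$, this proves the claim. ∎
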